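# Unbounded Multi-Letter Gains in the Secrecy Capacity of Degraded Broadcast Channels with RMSI and Transmitter CSI

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the finite-alphabet, physically degraded broadcast channel with an eavesdropper, non-causal channel state information (CSI) at the transmitter, and complementary or non-complementary receiver message side information (RMSI). Pakravan, Ahmadzadeh and Hodtani stated that a single-letter region of Chen–Vinck type is an outer bound for this channel. We achieve rates that exceed this region by an arbitrarily large factor. For every $\ell_0$ and $\eta\in(0,1)$ we construct a degraded channel whose secrecy capacity region contains $1-\eta$ times its capacity region without secrecy, while all extensions of the single-letter region to at most $\ell_0$ letters lie within $\eta$ times that region. We also determine the largest possible gain at each block length. If a receiver's single-letter secrecy rate is a fraction $x$ of its Gel'fand–Pinsker capacity, its $\ell$-letter rate is at most a fraction $\ell x/(1+(\ell-1)x)$, and this bound is sharp for all $\ell$ and all $x\in(0,1)$. Finally, we prove a valid single-letter outer bound for both RMSI models. It implies the bound of El-Halabi, Liu, Georghiades and Shamai, and can be strictly stronger.

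## I. Introduction

In a broadcast channel (BC), one transmitter serves several receivers that cannot cooperate [1]. Degraded channels, in which each output is a noisy copy of the preceding one, are the classical setting in which single-letter coding schemes are optimal.

Two extensions of the basic model concern us. Gel'fand and Pinsker [2] showed that a channel whose state $S$ is known in advance to the transmitter has capacity
$$G=\max\,[I(V;Y)-I(V;S)].$$
Wyner [3] and Csiszár and Körner [4] found the largest rate that can be hidden from an eavesdropper $Z$. Chen and Vinck [5] combined the two schemes for the degraded wiretap channel with state and achieved
$$r_1=\max\big[I(V;Y)-\max\{I(V;S),I(V;Z)\}\big].$$
The secrecy capacity $C$ is at most $G$. El-Halabi et al. [6] proved in addition that
$$C\le \max_{p(x|s)}\min\{I(X;Y|S),\,I(X,S;Y|Z)\},\tag{1}$$
which equals $r_1$ when $Y$ is a function of $(X,S)$.

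Chia and El Gamal [7] and Goldfeld, Cuff and Permuter [8] improved on $r_1$ for non-degraded channels. The rate in [8], which includes that of [7], is at most
$$\max\min\{I(V;Y|U)-I(V;Z|U),\ I(U,V;Y)-I(U,V;S)\}.$$
On a degraded channel $I(U;Y)\ge I(U;Z)$, so this expression reduces to $r_1$. To our knowledge, no degraded channel with $C>r_1$ was known.

RMSI arises when receivers already hold some of the messages, as in two-way relaying. It was studied with secrecy in [9] and with CSI in [10]. Pakravan, Ahmadzadeh and Hodtani [11] considered the degraded BC with both features. Their Theorems 1 and 3 extend the rate $r_1$ to two receivers, and their Theorems 2 and 4 state that expressions of the same form are outer bounds.

We show that these outer bounds do not hold, and that the achievable region can be far larger. The contributions are the following; all alphabets are finite.

- We construct degraded channels on which secrecy costs an arbitrarily small fraction of the capacity, while the regions of [11], even when extended to a prescribed number of letters, contain an arbitrarily small fraction of it (Theorem 4 and Corollary 2). The two receivers in the construction are identical, so $C/r_1$ is unbounded already for the degraded wiretap channel of [5].
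- For each receiver, we bound the $\ell$-letter rate in terms of $r_1$ and $G$ (Theorem 3). The construction shows that this bound is the best possible for every $\ell$.
- We prove a new single-letter outer bound for both RMSI models (Theorem 2). It gives an explicit gap between $C$ and $G$ whenever $r_1<G$ (Corollary 1).

The construction uses several known ingredients: interference multiplied by fading that the transmitter does not know [12], key generation over a rate-limited public link [13], and the collision count of universal hashing [14]. Testing a single-letter region against its multi-letter extension is also an established method; see [15]. The new element is a cyclic way of forwarding the state, under which one parity symbol is secret exactly when one channel use in a block is of a rare type.

Section II gives the models and definitions. Section III proves the general bounds. Section IV contains the construction, and Section V concludes.

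## II. Channel Models and Definitions

### A. Channel Models

Logarithms are to base 2. The states are i.i.d. with law $p(s)$, and the channel is memoryless with law
$$p(y_1|x,s)\,p(y_2|y_1)\,p(z|y_2).$$
The messages $M_1,M_2$ are uniform and independent of each other and of the states. We write $M=(M_1,M_2)$. Receiver $j$ requests $M_j$, and the eavesdropper has no side information.

**Model 1: Complementary RMSI.** Receiver 1 knows $M_2$ and receiver 2 knows $M_1$. Put $(\rho_1,\rho_2)=(R_1,R_2)$.

**Model 2: Non-Complementary RMSI.** Receiver 2 knows $M_1$ and receiver 1 knows neither message. Put $(\rho_1,\rho_2)=(R_1+R_2,R_2)$.

### B. Definitions

**Definition 1.** A code of length $n$ consists of a possibly randomized encoder $(M,S^n)\mapsto X^n$ and two decoders. A pair $(R_1,R_2)$ is achievable if there are codes whose rates tend to it, whose error probability tends to zero, and for which $I(M;Z^n)/n\to0$. The secrecy capacity region $\mathcal C$ is the closure of the set of achievable pairs.

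This secrecy requirement is equivalent to the equivocation conditions of [11].

**Definition 2.** An *$\ell$-letter auxiliary* is a finite-valued variable $V$, together with an input, specified by a law $p(v,x^\ell|s^\ell)$. The outputs are generated from $(X^\ell,S^\ell)$ by the channel. Set
$$a_j(V)=I(V;Y_j^\ell)-I(V;S^\ell),$$
$$b_j(V)=I(V;Y_j^\ell)-I(V;Z^\ell)=I(V;Y_j^\ell|Z^\ell)\ge0.$$
The region $\mathcal R_\ell$ consists of the nonnegative pairs for which some such $V$ satisfies
$$\ell\rho_j\le\min\{a_j(V),b_j(V)\},\qquad j=1,2.$$

In Model 1, $\mathcal R_1$ is the region of [11, Theorem 1]. The regions of [11, Theorems 2–4] are contained in $\mathcal R_1$ for the corresponding model.

**Definition 3.** When one receiver is fixed, we drop the index $j$ and use subscripts for time. For that receiver, let
$$G=\max_{V\text{ one-letter}}a(V),\qquad r_\ell=\frac1\ell\max_{V\ \ell\text{-letter}}\min\{a(V),b(V)\},$$
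and let $C$ be the secrecy capacity when it is the only legitimate receiver. The maxima exist by the support lemma [16, Appendix C]. Finally, define
$$\varphi_\ell(x)=\frac{\ell x}{1+(\ell-1)x}.$$

## III. Main Results

We first record that the regions $\mathcal R_\ell$ are achievable and exhaust $\mathcal C$. The argument is standard, and its direct part follows the likelihood-encoder method used in [8].

**Theorem 1.** In both models, $\mathcal C$ is the closure of $\bigcup_\ell\mathcal R_\ell$. In particular, $C=\sup_\ell r_\ell$.

**Proof.** For achievability, treat $\ell$ uses as one, so that we may take $\ell=1$. After scaling the rates down slightly, choose $R'>\max\{I(V;S),I(V;Z)\}$ such that $\rho_j+R'<I(V;Y_j)$ whenever $\rho_j>0$.

We use the soft-covering lemma [17]. It states that if a uniformly chosen word from a random codebook of $2^{nR'}$ i.i.d. $p_V^n$ words is sent through a finite memoryless channel $V\to T$, and $R'>I(V;T)$, then the expected total variation between the output law and $p_T^n$ is exponentially small in $n$.

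**Random Codebook.** Draw words $V^n(m,u)$, $1\le u\le 2^{nR'}$, independently from $p_V^n$. Let $\widetilde P$ be the law under which $(m,u)$ is uniform, $(S^n,X^n)$ is generated from the selected word through $p(s,x|v)$, and the outputs are generated by the channel.

**Encoding.** Given $(m,s^n)$, draw $X^n$ from $\widetilde P(x^n|m,s^n)$, choosing arbitrarily if this law is undefined. The true law and $\widetilde P$ have the same conditionals given $(M,S^n)$. Soft covering with $T=S$, applied for each $m$, shows that their expected total variation is exponentially small.

**Decoding and Probability of Error.** A receiver with $\rho_j>0$ uses joint typicality to search the $2^{n(\rho_j+R')}$ words consistent with its side information. Its expected error probability vanishes under $\widetilde P$ by the usual random coding argument, and hence also under the true law.

**Equivocation Computation.** Soft covering with $T=Z$ shows that the law of $(M,Z^n)$ is exponentially close to $p_M\times p_Z^n$ in expected total variation. By Markov's inequality, some sequence of codebooks has both vanishing error and exponentially small distance. Continuity of entropy then gives $I(M;Z^n)\to0$.

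**Converse.** In Model 2, receiver 1 can decode $M_1$, simulate $Y_2^n$, and then decode $M_2$. So in both models Fano's inequality gives $n\rho_j\le I(M;Y_j^n)+o(n)$. Since $I(M;S^n)=0$ and $I(M;Z^n)=o(n)$,
$$n\rho_j\le\min\{a_j(M),b_j(M)\}+o(n).\tag{2}$$
Both terms in the minimum are nonnegative. Hence $((R_1-\delta)^+,(R_2-\delta)^+)\in\mathcal R_n$ for every $\delta>0$ and all large $n$. The formula for $C$ is the case $Y_1=Y_2$. ∎

The upper bounds rely on three facts about a fixed receiver. The second is the telescoping step of the Gel'fand–Pinsker converse, carried out in an arbitrary order.

**Lemma 1.**

(i) Let $Q$, independent of $S$, select one of finitely many one-letter auxiliaries $V_Q$. For their *mixture* $V=(Q,V_Q)$, each of $a(V)$, $b(V)$ and $I(V;Y)$ is at least the average of its values on the components.

(ii) Let $V$ be an $\ell$-letter auxiliary, and order $\{1,\dots,\ell\}$ in any way. Let $P(i)$ and $F(i)$ be the sets of indices before and after $i$. Then $A_i=(V,Y_{P(i)},S_{F(i)})$ is a one-letter auxiliary for use $i$, and
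$$a(V)\le\sum_i a(A_i).$$

(iii) For the same $V$ and every $K\subseteq\{1,\dots,\ell\}$,
$$I(V;Y_K|Z_K)\le\sum_{i\in K}I(V,Y_{K\setminus i};Y_i|Z_i).$$

**Proof.** (i) The three quantities exceed the averages by $I(Q;Y)$, $I(Q;Y|Z)$ and $I(Q;Y)$, respectively.

(ii) Memorylessness gives the Markov chain $A_i-(X_i,S_i)-(Y_i,Z_i)$. Telescoping gives
$$\begin{aligned}H(S^\ell|V)-H(Y^\ell|V)&=\sum_i\big[H(Y_{P(i)},S_i,S_{F(i)}|V)-H(Y_{P(i)},Y_i,S_{F(i)}|V)\big]\\&=\sum_i\big[H(S_i|A_i)-H(Y_i|A_i)\big].\end{aligned}$$
Add the inequality $H(Y^\ell)-H(S^\ell)\le\sum_i[H(Y_i)-H(S_i)]$.

(iii) The term for $i$ in the chain rule is at most $I(V,Y_{K\setminus i},Z_{K\setminus i};Y_i|Z_i)$. We may delete $Z_{K\setminus i}$, because it is obtained from $Y_{K\setminus i}$ with independent noise. ∎

**Theorem 2.** In either model, let $(R_1,R_2)\in\mathcal C$. There is an input law $p(x|s)$ with the following property. For each $j\in\{1,2\}$ and $t\in(0,1)$, there are one-letter auxiliaries $U,W$, both having this input law and at most $|\mathcal X||\mathcal S|+1$ values, such that
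$$\rho_j\le t\,a_j(U)+(1-t)\,a_j(W),\tag{3}$$
$$\rho_j\le I(W;Y_j)-t\,I(W;Z).\tag{4}$$

**Remark 1.** Inequality (3) implies $\rho_j\le G$ and $\rho_j\le I(X;Y_j|S)$. Letting $t\to1$ in (4) gives $\rho_j\le I(X,S;Y_j|Z)$. Theorem 2 therefore implies both $C\le G$ and (1). Its additional strength comes from the appearance of the same $W$ in (3) and (4).

**Proof.** Fix a code of length $n$, a receiver, and $t$. Let the random set $K$ contain each index independently with probability $t$. For each value of $K$, order the indices by listing $K$ first and its complement second, each in increasing order. Let $A_i^K$ be the variable of Lemma 1(ii) for this order, with $V=M$.

Let $U$ be the mixture of the $A_i^K$ with $i\in K$, using weights $\Pr(K)/(nt)$. Let $W$ be the mixture of those with $i\notin K$, using weights $\Pr(K)/(n(1-t))$. Each index has total weight $1/n$ in either mixture, so both have the time-averaged input law of the code. Lemma 1(i) and (ii) give
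$$a(M)\le n\,[t\,a(U)+(1-t)\,a(W)].\tag{5}$$

Next, $I(M;Z^n)\ge I(M;Z_K)$, so for every $K$,
$$b(M)\le I(M;Y_K|Z_K)+I(M;Y_{K^c}|Y_K).\tag{6}$$
The last term is at most $\sum_{i\notin K}I(A_i^K;Y_i)$, whose expectation is at most $n(1-t)I(W;Y)$.

For the first term, put $\beta_i(K)=I(M,Y_{K\setminus i};Y_i|Z_i)$. This is a function of $K\setminus i$, so it is independent of the event $\{i\in K\}$. If $i\notin K$, then $A_i^K$ contains $(M,Y_K)$, and so $\beta_i(K)\le b(A_i^K)$. By Lemma 1(iii) and (i),
$$\mathbb E\,I(M;Y_K|Z_K)\le\mathbb E\sum_{i\in K}\beta_i(K)=\frac{t}{1-t}\,\mathbb E\sum_{i\notin K}\beta_i(K)\le nt\,b(W).$$
Averaging (6) now yields
$$b(M)\le n\,[I(W;Y)-tI(W;Z)].\tag{7}$$

By (2), inequalities (5) and (7) give (3) and (4) up to $o(1)$. The support lemma reduces each auxiliary to $|\mathcal X||\mathcal S|+1$ values while preserving $p(x,s)$ and the at most two functionals involved. Choose a subsequence of codes along which the averaged input law converges; this choice does not depend on $(j,t)$. For each $(j,t)$, a further subsequence gives limiting laws for $U$ and $W$. The same compactness argument covers limits of achievable pairs. ∎

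**Corollary 1.** Fix a receiver and let $L=\max_{p(x|s)}I(X,S;Z)$. If $r_1<G$, then
$$C\le G-\frac{(G-r_1)^2}{G-r_1+L}.$$
In particular, $C=G$ if and only if $r_1=G$.

**Proof.** Put $\Delta=G-r_1$. We have $L>0$, since otherwise $b\ge a$ for every auxiliary and $r_1=G$. Apply Theorem 2 at rate $C$ with $1-t=\Delta/(\Delta+L)$. At least one of $a(W)$ and $b(W)$ is at most $r_1$. In the first case, (3) gives $C\le G-(1-t)\Delta$. In the second, (4) gives $C\le r_1+(1-t)L$. Both expressions equal $G-\Delta^2/(\Delta+L)$. ∎

We now bound what $\ell$ letters can gain over one.

**Theorem 3.** For each receiver with $G>0$ and every $\ell\ge1$,
$$r_\ell\le G\,\varphi_\ell(r_1/G)\le \ell\,r_1.$$

**Proof.** Assume $R=r_\ell>0$, and let $V$ attain it. Lemma 1(ii) gives $R\le G$. Regard $V_i=(V,Y_{\{1,\dots,\ell\}\setminus i})$ as a one-letter auxiliary for use $i$. Lemma 1(ii) with $i$ placed last, and Lemma 1(iii), give
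$$a(V_i)\ge G-\ell(G-R),\qquad \sum_i b(V_i)\ge\ell R.$$
Let $\theta=G/(R+\ell(G-R))$, which lies in $(0,1]$. Mix the $V_i$, each with weight $\theta/\ell$, and an auxiliary attaining $G$, with weight $1-\theta$. The mixture has
$$a\ge G-\theta\ell(G-R)=\theta R,\qquad b\ge\theta R.$$
Thus $r_1\ge RG/(\ell G-(\ell-1)R)$. Solving for $R$ proves the first inequality, and $\varphi_\ell(x)\le\ell x$ gives the second. ∎

## IV. Finite-Field Channels Attaining the Bound

Fix integers $k\ge2$ and $d\ge1$, a number $\varepsilon\in(0,1)$, and a prime power $q$ satisfying
$$\log q\ge kd\,(1-\varepsilon)^{1-k}.\tag{8}$$
The state $S=(S[1],\dots,S[k])$ is uniform on $\mathbb F_q^k$. Write $D=(S[1],\dots,S[k-1])$. The input is
$$X=(B,X[1],\dots,X[k-1])\in\{0,1\}^d\times\mathbb F_q^{k-1}.$$

In each use the channel draws a flag $E\in\{0,1\}$ with $\Pr(E=1)=\varepsilon$, and fading coefficients $\Lambda[1],\dots,\Lambda[k-1]$ uniform on $\mathbb F_q\setminus\{0\}$. These are independent of each other and of $(X,S)$, and the transmitter does not see them. With
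$$T[m]=X[m]+\Lambda[m]S[m],\qquad 1\le m<k,$$
the outputs are $Y_1=Y_2=Y$ and $Z$, where
$$Y=\begin{cases}(B,E,\Lambda,T),&E=0,\\(B,E,D,S[k]),&E=1,\end{cases}\qquad Z=\begin{cases}(B,E,\Lambda,T),&E=0,\\(B,E,D),&E=1.\end{cases}$$
Since $Z$ is a function of $Y$, the channel is physically degraded. The receivers' only advantage is that they see $S[k]$ in flagged uses, that is, when $E=1$.

**Theorem 4.** For this channel, $d\le G\le d+k-1$, and
$$d\,\varphi_\ell(\varepsilon)\le r_\ell\le(d+k-1)\,\varphi_\ell(\varepsilon).\tag{9}$$
The lower bound holds for $1\le\ell\le k$, and the upper bound for all $\ell\ge1$.

Let $d\to\infty$ with $k$ and $\varepsilon$ fixed and $q$ satisfying (8). Then $r_1/G\to\varepsilon$ and $r_\ell/G\to\varphi_\ell(\varepsilon)$, simultaneously for all $\ell\le k$. Hence Theorem 3 is sharp. Letting $\varepsilon\to0$ afterwards shows that the supremum of $r_\ell/r_1$ over degraded channels is exactly $\ell$.

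We first show that each faded coordinate carries at most one bit, however large the field is.

**Lemma 2.** Every one-letter auxiliary $V$ satisfies $I(V;\Lambda,T)\le I(V;D)+k-1$.

**Proof.** The statement depends only on the joint law of $(V,X,D)$. By the functional representation lemma [16, Appendix B], we can adjoin to $V$ a variable independent of $(V,D)$ so that $X$ becomes a function of $(V,D)$. This preserves the right side and does not decrease the left side.

Condition on $V=v$, and let $\pi$ be the conditional law of $D$. Write $T_w$ for the value of $T$ when $D=w$; it is a function of $\Lambda$. If $w[m]\ne w'[m]$, at most one value of $\Lambda[m]$ makes $T_w[m]=T_{w'}[m]$. Therefore $\Pr(T_w=T_{w'})\le(q-1)^{-e}$ when $w$ and $w'$ differ in $e$ coordinates. For each $w'$ it follows that
$$\sum_w\Pr(T_w=T_{w'})\le\sum_e\binom{k-1}{e}=2^{k-1}.$$
By Jensen's inequality,
$$\begin{aligned}H(D|\Lambda,T,V=v)&=\mathbb E\log\frac{\sum_{w'}\pi(w')\mathbf 1\{T_{w'}=T_D\}}{\pi(D)}\\&\le\log\sum_{w'}\pi(w')\sum_w\Pr(T_w=T_{w'})\le k-1.\end{aligned}$$
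Since $T$ is a function of $(V,D,\Lambda)$ and $\Lambda$ is independent of $(V,D)$,
$$H(T|\Lambda,V)=H(D|V)-H(D|\Lambda,T,V)\ge H(D|V)-(k-1).$$
Also $H(T|\Lambda)\le(k-1)\log q=H(D)$. Subtracting proves the lemma. ∎

**Proof of Theorem 4.** Taking $V=B$ uniform and independent of $S$ gives $G\ge d$.

**Upper Bounds.** Let $V$ be any one-letter auxiliary, and put $u=I(V;S[k]\,|\,D,B)$. Because $E$ is independent of $(V,X,S,\Lambda)$,
$$b(V)=\varepsilon u,\qquad I(V;Y)=I(V;B)+(1-\varepsilon)I(V;\Lambda,T|B)+\varepsilon I(V;S|B).$$
Using $I(V;B)+I(V;S|B)-I(V;S)=I(V;B|S)$, we obtain
$$a(V)=I(V;B|S)+(1-\varepsilon)\big[I(V;\Lambda,T|B)-I(V;S|B)\big].\tag{10}$$
Lemma 2, applied to the auxiliary $(V,B)$, gives
$$I(V;\Lambda,T|B)\le I(V,B;\Lambda,T)\le I(B;D)+I(V;D|B)+k-1.$$
Since $I(V;S|B)=I(V;D|B)+u$, the bracket in (10) is at most $I(B;D)+k-1-u$. Moreover,
$$I(V;B|S)+I(B;D)\le H(B|S)+I(B;S)=H(B)\le d.$$
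Hence $a(V)\le d+k-1-(1-\varepsilon)u$. This proves $G\le d+k-1$, and also
$$\varepsilon\,a(V)+(1-\varepsilon)\,b(V)\le\varepsilon(d+k-1).\tag{11}$$
In particular, $r_1\le\varepsilon(d+k-1)$. The bound $\ell r_1G/(G+(\ell-1)r_1)$ of Theorem 3 is nondecreasing in both $r_1$ and $G$, so the upper bound in (9) follows.

**Encoding.** Fix $\ell\le k$. We use only the last $\ell$ state coordinates and the corresponding faded inputs, and set the other faded inputs to zero. The outputs in the unused coordinates involve only independent state and fading symbols, so they can be discarded. Relabel the remaining state coordinates as $1,\dots,\ell$. The coordinate deleted from $Z$ is then $S[\ell]$.

Index the $\ell$ channel uses modulo $\ell$. Take $B_1,\dots,B_\ell$ i.i.d., uniform, and independent of the states. Set
$$X_i[m]=S_{i+1}[m+1]\quad(1\le m<\ell),\qquad \Psi=\sum_{i}S_i[1].\tag{12}$$

**Recovery of the Parity.** For $p$ modulo $\ell$ and $1\le m\le\ell$, put $\xi_{p,m}=S_{p+m}[m]$. This partitions the $\ell^2$ state symbols into $\ell$ independent uniform *chains* $(\xi_{p,1},\dots,\xi_{p,\ell})$. We have $\xi_{p,\ell}=S_p[\ell]$ and $\Psi=\sum_p\xi_{p,1}$.

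Condition on the flags and on the fading coefficients of the unflagged uses. These are independent of the states and are part of both outputs. By (12), every observed field symbol involves just one chain, and those involving chain $p$ are as follows.

- For $m<\ell$, if use $p+m$ is unflagged, both outputs contain the *link* $\xi_{p,m+1}+\Lambda_{p+m}[m]\,\xi_{p,m}$.
- For $m<\ell$, if use $p+m$ is flagged, both outputs contain $\xi_{p,m}$.
- If use $p$ is flagged, $Y^\ell$ also contains $\xi_{p,\ell}$.

The uses $p+1,\dots,p+\ell-1$ are exactly the uses other than $p$. Suppose one of them is flagged, and take the smallest such $m$. Both outputs then determine $\xi_{p,1}$ from $\xi_{p,m}$ and the preceding links, since the fading coefficients are nonzero.

Suppose instead that no use other than $p$ is flagged. The $\ell-1$ links together with $\xi_{p,1}$ form an invertible linear image of the chain. So $\xi_{p,1}$ is uniform given the links, and hence given $Z^\ell$. It is also uniform given $Y^\ell$ if use $p$ is unflagged. If use $p$ is flagged, $Y^\ell$ determines $\xi_{p,1}$ from $\xi_{p,\ell}$ and the links.

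The chains remain independent given either output. Thus $\Psi$ is known if all the $\xi_{p,1}$ are known, and is uniform otherwise:

| Flagged uses | Probability | $\Psi$ given $Y^\ell$ | $\Psi$ given $Z^\ell$ |
|---|---|---|---|
| none | $P_0=(1-\varepsilon)^\ell$ | uniform | uniform |
| exactly one | $P_1=\ell\varepsilon(1-\varepsilon)^{\ell-1}$ | known | uniform |
| two or more | $1-P_0-P_1$ | known | known |

**Rate Computation.** Let
$$\gamma=\frac{\ell d}{(P_0+P_1)\log q}.$$
Since $P_0+P_1\ge(1-\varepsilon)^{k-1}$, condition (8) gives $\gamma\le1$. Let $\Gamma$ be an independent Bernoulli($\gamma$) variable, and take $V=(B^\ell,\Gamma,\Gamma\Psi)$. From the table,
$$\begin{aligned}I(V;S^\ell)&=\gamma\log q,\\ I(V;Z^\ell)&=\ell d+\gamma(1-P_0-P_1)\log q=\gamma\log q,\\ I(V;Y^\ell)&=\ell d+\gamma(1-P_0)\log q=\gamma(1+P_1)\log q.\end{aligned}$$
Therefore
$$a(V)=b(V)=\ell d\,\frac{P_1}{P_0+P_1}=\ell d\,\varphi_\ell(\varepsilon),$$
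which is the lower bound in (9). ∎

**Corollary 2.** For every integer $\ell_0\ge1$ and every $\eta\in(0,1)$, there is a finite, physically degraded channel with $G>0$ such that, in both RMSI models,
$$\mathcal R_\ell\subseteq\eta\,\mathcal C_0\quad(1\le\ell\le\ell_0),\qquad (1-\eta)\,\mathcal C_0\subseteq\mathcal C\subseteq\mathcal C_0.$$
Here $\mathcal C_0$ is the capacity region without a secrecy constraint. In particular, the regions in [11, Theorems 2 and 4] are not outer bounds, even after multiplication by any universal constant.

**Proof.** Use the channel above. Since $Y_1=Y_2$, the region $\mathcal R_\ell$ is given by $\rho_1,\rho_2\le r_\ell$. Theorem 1 with $Z$ constant, together with Lemma 1(ii), shows that $\mathcal C_0$ is given by $\rho_1,\rho_2\le G$.

Choose $\varepsilon=\eta/(2\ell_0)$, then $k\ge2$ with $\varphi_k(\varepsilon)\ge1-\eta/2$, then $d\ge2k/\eta$, and finally $q$ satisfying (8). For $\ell\le\ell_0$, Theorem 4 gives
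$$r_\ell\le 2d\,\ell\varepsilon\le\eta G,\qquad r_k\ge\frac{1-\eta/2}{1+\eta/2}\,G\ge(1-\eta)G.$$
Theorem 1 shows that $\mathcal R_k\subseteq\mathcal C$. ∎

**Example.** Take $k=d=2$, $\varepsilon=1/4$ and $q=2^{12}$. Theorem 4 and Corollary 1 give
$$r_1\le\tfrac34<\tfrac45\le r_2\le C<G\le3.$$
A uniform input independent of $S$ has $I(X;Y|S)=11$ and $I(X,S;Y|Z)=3$, so the right side of (1) is at least 3. On this one channel, our inner bound is strictly above those of [5], [8] and [11], and our outer bound is strictly below both $G$ and (1).

**Remark 2.** The converse in [11] uses an auxiliary containing the messages, past legitimate outputs, future states and future eavesdropper outputs. After applying the Csiszár–Körner identity, it replaces conditional mutual informations by $I(V_i;S_i)$ and $I(V_i;Z_i)$. That step requires $S_i$ and $Z_i$ to be independent of the conditioning variables, which need not hold.

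**Remark 3.** The separation does not depend on having identical receivers or a randomized encoder. For fixed $\ell$, the quantities $r_\ell$ and $G$ are continuous in the channel law, so the strict gap persists when $Y_2$ is a slightly noisy copy of $Y_1$. For deterministic encoders, append to each state $\lceil\log|\mathcal X|\rceil+1$ independent fair bits that do not affect the outputs. This changes neither $r_\ell$ nor $G$, and these bits simulate any randomized encoder to within total variation $2^{-n}$.

**Remark 4.** The secret-key rate of Khisti, Diggavi and Wornell [18] is the maximum of $b(V)$ over one-letter auxiliaries with $a(V)\ge0$. By (11), it is at most $\varepsilon(d+k-1)/(1-\varepsilon)$ on our channel. The secret-key capacity is at least $C\ge d\,\varphi_k(\varepsilon)$. That rate can therefore also be an arbitrarily small fraction of the corresponding capacity on a degraded channel.

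## V. Conclusion

Physical degradedness does not make single-letter binning optimal for secure broadcasting with non-causal CSI. In both RMSI models, forwarding the state cyclically across channel uses can achieve almost the entire capacity region securely, on channels where the single-letter region is negligible. For each receiver, the sharp limit on the $\ell$-letter gain is $r_\ell/G\le\varphi_\ell(r_1/G)$, and Theorem 2 supplies a valid single-letter outer bound.

The channel in Corollary 2, including its alphabet sizes, depends on $\ell_0$ and $\eta$. We have not determined whether one fixed degraded channel can have $r_\ell<C$ for every $\ell$, or whether $C$ has a computable expression of some other form.
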